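\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax estimation for diffusion processes\\ with additive outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a diffusion process can be estimated from $n$ high frequency observations when each of them is hit, independently with probability $\ep\le\bar\ep<1/2$, by an additive outlier. The sequence of outlier sizes is independent of the diffusion and otherwise arbitrary. We prove that the minimax rate for the diffusion coefficient is
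\[
n^{-1/2}+\Bigl(\frac{\ep^2}{n\log(e+n\ep^4)}\Bigr)^{1/3}.
\]
Thus a fixed proportion of outliers gives the rate $(n\log n)^{-1/3}$, and the usual rate survives exactly when the expected number of outliers is $O(n^{3/4})$. The drift can be estimated with no loss of efficiency, and the same rate is optimal for integrated stochastic volatility. Our estimator uses a deconvolved median filter. We also show that the $\gamma$-divergence estimator is not uniformly consistent, that the optimal exponent tends to zero as $\ep\to1$, and that no polynomial rate exists if the outlier times are arbitrary.
\end{abstract}

\section{Introduction}

High frequency records of a diffusion process $X$ often contain wrong values, to which the Gaussian quasi-likelihood of Kessler \cite{Kes} is very sensitive. The classical description of such records is the additive outlier (AO) model \cite{Fox,MY}
\begin{equation}\label{AO}
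Y_i=X_{ih}+R_iZ_i,\qquad i=0,\dots,n,
\end{equation}
where $R_i\in\{0,1\}$, $\Pr(R_i=1)=\ep$, and the processes $X$, $R$, $Z$ are independent.

Several estimators have been designed for this situation. Lee and Song \cite{LS}, Song \cite{Song} and Barick \cite{Bar} used the density power divergence. Nakagawa and Shimizu \cite{NS} used the $\gamma$-divergence, proved asymptotic normality, and computed the conditional influence function. They also simulated \eqref{AO} with $\ep=0.05$ and stated that the estimator remains consistent. Their limit theorem, however, concerns data without outliers. This leaves a basic question. Can the parameters be recovered when a fixed proportion of the data is contaminated by an unknown outlier process, and how accurately?

The closest results are of three kinds. Eguchi and Masuda \cite{EM} proved that divergence-based volatility estimators keep the rate $n^{-1/2}$ under jumps and spikes, provided that the number of spikes stays bounded; see \cite{COP} for pre-averaging with finitely many outliers. Secondly, $R_iZ_i$ may be regarded as microstructure noise. Under moment and weak dependence conditions this leads to the rate $n^{-1/4}$ \cite{JLZ,LL}, which is optimal for Gaussian noise \cite{GJ}. Thirdly, the increments may be regarded as a Gaussian sample with sparse shifts in the mean. Nothing has to be assumed about the shifts, but for a fixed proportion the optimal error for the variance in that model is of order $1/\log n$ \cite{CCNT,KG}. Independent corruption times have also been used for filtering in a known linear system \cite{CKMY}.

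Our aim is to answer the question for independent outlier times and a completely unrestricted process $Z$. We show that the minimax rate for the diffusion coefficient is
\begin{equation}\label{rate}
r_n=n^{-1/2}+\Bigl(\frac{\ep^2}{n\log(e+n\ep^4)}\Bigr)^{1/3},
\end{equation}
for every sequence $\ep=\ep_n$ bounded away from $1/2$, and that the drift can be estimated as well as from the clean continuous path.

The rate has a simple explanation. On a block of $k$ observations, outliers can imitate a small displacement of \emph{all} observations, of size about $\ep\sqrt{h/\log k}$. An independent Brownian component with relative variance $\ep^2/(k\log k)$ fits into this margin. The $n/k$ blocks determine the variance only up to $\sqrt{k/n}$, and balancing the two quantities gives \eqref{rate}. For the lower bound we construct such outliers. For the upper bound we construct a filter whose mean cannot be displaced by more.

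Section \ref{sec:est} defines the estimator. Section \ref{sec:asymp} states the upper and lower bounds. Section \ref{sec:rob} studies the influence of outliers on our filter and on the $\gamma$-divergence estimator, and shows that the restrictions on $R$ cannot simply be dropped. All proofs are in the appendices.

\section{Robust estimation under additive outliers}\label{sec:est}

\subsection{The model}

Let
\begin{equation}\label{SDE}
dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t,\qquad X_0=x_0,
\end{equation}
where $w$ is a Wiener process, $x_0$ is fixed, $\mu$ lies in a compact convex set $\Theta_\mu\subset\R^d$, and $\sigma\in[\sigma_-,\sigma_+]\subset(0,\infty)$. We observe \eqref{AO} with $h=h_n$ and write $T=nh$. The $R_i$ are independent Bernoulli variables with mean $\ep=\ep_n\in[0,\bar\ep]$, where $\bar\ep<1/2$ is fixed.

The law of $Z=(Z_0,\dots,Z_n)$ is arbitrary and may depend on $n$. It need not be stationary or mixing, it need not have moments, and it may be a point mass. Since $Z_i=0$ is allowed, $\ep$ only has to be an upper bound for the probability of an outlier.

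Constants $c,C$, and those implicit in $\asymp$, do not depend on $n$, $\ep$ or the law of $Z$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

We use a block length $k$, a window length $m$ and a frequency $\omega$:
\[
k=k_0+\lfloor nr_n^2\rfloor,\qquad m=3^L=\min\{3^l:3^l\ge C_0\log k\},\qquad \omega=\max\{1,\lfloor c_1\sqrt{\log k}\rfloor\}.
\]
Here $C_0\ge27$ is large depending on $\bar\ep$, $c_1\le1$ is small depending on $\sigma_+$, and $k_0\ge3$ is large enough that always $m\le k$. With $x=n\ep^4$ we have $k\asymp1+\{x/\log^2(e+x)\}^{1/3}$ and $\omega^2\asymp\log k\asymp\log(e+x)$. Therefore
\begin{equation}\label{balance}
\sqrt{k/n}\asymp r_n,\qquad k\le Cn^{1/3},\qquad \frac{\ep^2}{k\log k}\le Cr_n,
\end{equation}
and the two sides of the last inequality have the same order when $n\ep^4\ge1$.

\subsection{Robust filter}

For $y=(y_0,\dots,y_{m-1})$, let $\med_l(y)$ be the median of the first $3^l$ entries. Put $\clip(x;\lambda)=\max\{-\lambda,\min(x,\lambda)\}$ and
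\[
M_\omega(y)=\med_L(y)+\sum_{l=0}^{L-1}\clip\bigl(\med_l(y)-\med_{l+1}(y);\lambda_l\bigr),\qquad \lambda_l=3^{6l}/\omega.
\]
Without clipping this would equal $y_0$. Pyramids of triadic medians were used for denoising by Donoho and Yu \cite{DY}.

Outliers can move a median by an amount comparable to the spread of the clean entries. We reduce this spread, in expectation, with deconvolution kernels of the type introduced in \cite{SC}. Let $K$ be the probability density proportional to $x^{-4}\sin^4(x/4)$. It has finite variance, and its characteristic function $\hat K$ vanishes outside $[-1,1]$. Let $D_{s,\tau}$ be the real even function with Fourier transform $\hat K(u/\tau)e^{s^2u^2/2}$. For $s\in[\sigma_-,\sigma_+]$ define
\[
F_s(y)=\int_{\R^\omega}M_\omega(y+\Sigma u)\prod_{i=1}^{\omega}D_{s,\omega/i}(u_i)\,du,\qquad (\Sigma u)_l=\sum_{i=1}^{\min(l,\omega)}u_i .
\]
The $i$th increment is deconvolved only up to frequency $\omega/i$. This keeps the total cost at $e^{O(\omega^2)}$, as for a single coordinate. It is sufficient because the clipping makes $M_\omega$ depend only weakly on distant entries.

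\subsection{Estimation for SDE using the filter}

Put $y_i=Y_i/\sqrt h$, and write $y_{[i]}=(y_i,\dots,y_{i+m-1})$ for a window of any sequence. A preliminary path is
\[
\hat x_i=M_1(y_{[i]}),\qquad \hat X_i=\sqrt h\,\hat x_i,\qquad 0\le i\le n-m.
\]
Let $\Pi$ be the projection onto $[\sigma_-^2,\sigma_+^2]$, let $\ell=\lceil n^{1/4}\rceil$, and let $i_j=(j-2)k-m$. We use the indices $j_0\le j\le j_1$ for which $i_j\ge\ell^2$ and $jk+2m\le n$. For these, define a local scale $s_j>0$ by
\[
s_j^2=\Pi\Bigl(\ell^{-2}\sum_{r=0}^{\ell-1}\bigl(\hat x_{i_j-r\ell}-\hat x_{i_j-(r+1)\ell}\bigr)^2\Bigr).
\]
For $f=(f_j)_{j_0\le j\le j_1}$ put $\Delta_jf=f_j-f_{j-1}$ and $\mathcal Q(f)=\sum_{|i-j|\le1}\Delta_if\,\Delta_jf$. This is the corrected realized variance of Zhou \cite{Zhou}. Given a trend $g=(g_0,\dots,g_{n-m})$, set
\[
\hat V(g)=\Pi\bigl(n^{-1}\mathcal Q(f(g))\bigr),\qquad f_j(g)=F_{s_j}\bigl((y-g)_{[jk]}\bigr).
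\]

For the drift we use a contrast without stochastic integrals, as in L\'ansk\'a \cite{Lan}. Let
\[
\Psi_n(\mu,V)=\frac1n\sum_{i=0}^{n-m}\bigl\{b(\hat X_i,\mu)^2+V\partial_xb(\hat X_i,\mu)\bigr\},\qquad g_i(\mu)=\sqrt h\sum_{l<i}b(\hat X_l,\mu).
\]
Starting from any $\mu^{(0)}\in\Theta_\mu$, compute
\[
V^{(i)}=\hat V\bigl(g(\mu^{(i-1)})\bigr),\qquad \mu^{(i)}\in\argmin_{\mu\in\Theta_\mu}\Psi_n(\mu,V^{(i)}),\qquad i=1,\dots,6.
\]
The estimator is $\hat\mu_n=\mu^{(6)}$, $\hat\sigma_n=(V^{(6)})^{1/2}$.

\section{Asymptotic properties}\label{sec:asymp}

Fix $\mu_0$ in the interior of $\Theta_\mu$ and $\sigma_0\in(\sigma_-,\sigma_+)$. We use the following conditions.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} $b$ is Lipschitz in $x$, uniformly in $\mu$. For $i\le2$ and $j\le3$, the derivatives $\partial_x^i\partial_\mu^jb$ are continuous and of polynomial growth in $x$, uniformly in $\mu$.
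\item\label{A2} Under $(\mu_0,\sigma_0)$ there is an invariant law $\nu_0$. Whenever $\sigma_n\to\sigma_0$, the solutions with parameter $(\mu_0,\sigma_n)$ satisfy $\sup_{n,t}\E|X_t|^p<\infty$ for all $p$, and $T_n^{-1}\int_0^{T_n}f(X_t)dt\xrightarrow{p}\int f\,d\nu_0$ for all $T_n\to\infty$ and all continuous $f$ of polynomial growth.
\item\label{A3} $\int\{b(x,\mu)-b(x,\mu_0)\}^2d\nu_0(x)>0$ for $\mu\ne\mu_0$.
\item\label{A4} The matrix $S=\int\partial_\mu b(x,\mu_0)\partial_\mu b(x,\mu_0)^\top d\nu_0(x)$ is invertible.
\end{enumerate}
Condition \ref{A2} is the usual ergodicity assumption, made locally uniform in $\sigma$ for the minimax statement. The Ornstein--Uhlenbeck model satisfies all four conditions.

\begin{theorem}[Upper bound]\label{thm:up}
Suppose that \ref{A1}--\ref{A4} hold, $nh\to\infty$ and $nh^2\to0$. Let the true parameter be $(\mu_0,\sigma_n)$ with $\sigma_n\to\sigma_0$. For every sequence $\ep_n\in[0,\bar\ep]$ and every sequence of laws of $Z$,
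\[
\hat\sigma_n-\sigma_n=O_p(r_n),\qquad \sqrt{nh}\,(\hat\mu_n-\mu_0)\xrightarrow{\mathcal L}N_d(0,\sigma_0^2S^{-1}).
\]
\end{theorem}

Since the sequence of laws is arbitrary, both conclusions are uniform in the law of $Z$. The covariance $\sigma_0^2S^{-1}$ is the inverse Fisher information of the clean continuous record. The next theorem shows that $r_n$ cannot be improved, even if $\mu_0$ is known and $Z$ is required to be stationary, as it is in \cite{NS}. Let $P_{\sigma,Z}$ be the law of $(Y_0,\dots,Y_n)$ when $\mu=\mu_0$.

\begin{theorem}[Lower bound]\label{thm:low}
Suppose that $nh^2\to0$, and that either \ref{A1} and \ref{A2} hold or $b\equiv0$. For every $\alpha>0$ there is $c>0$ with the following property. For every sequence $\ep_n\in[0,\bar\ep]$ there are a strictly stationary process $Z$ and an i.i.d.\ process $Z'$, depending on $n$, such that
\[
\limsup_{n\to\infty}\TV(P_{\sigma_0,Z},P_{\sigma_n,Z'})\le\alpha,\qquad \sigma_n^2=\sigma_0^2(1+cr_n).
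\]
Consequently, under one of these two laws, any estimator of $\sigma^2$ has error at least $c\sigma_0^2r_n/2$ with probability at least $(1-\alpha)/2-o(1)$.
\end{theorem}

The rate does not depend on the volatility being constant. On a fixed time interval we may allow a state dependent or stochastic volatility, with leverage and volatility jumps.

\begin{theorem}\label{thm:IV}
Let $h=1/n$ and $dX_t=b_t\,dt+a_t\,dw_t$ on $[0,1]$, with progressively measurable coefficients and with $(R,Z)$ independent of the underlying filtration. Suppose that
\[
\sigma_-\le a_t\le\sigma_+,\qquad \E(a_t-a_s)^2\le C|t-s|,\qquad \E b_t^4\le C.
\]
Then $\hat V(0)-\int_0^1a_t^2dt=O_p(r_n)$, uniformly over these processes, $\ep\le\bar\ep$ and the law of $Z$. This is the minimax rate over this class.
\end{theorem}

Theorems \ref{thm:up} and \ref{thm:IV} are proved in Appendix \ref{app:up}, and Theorem \ref{thm:low} in Appendix \ref{app:low}.

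\begin{remark}
For fixed $\ep\in(0,1/2)$ we have $r_n\asymp(n\log n)^{-1/3}$. Also, $r_n\asymp n^{-1/2}$ if and only if $n\ep=O(n^{3/4})$. In a Gaussian sample with sparse mean shifts, the corresponding rate is $1/\log n$ and the corresponding number of outliers is $O(n^{1/2})$ \cite{KG}. The gain comes from the fact that additive outliers do not accumulate along the path.
\end{remark}

\section{Robustness}\label{sec:rob}

We first bound the influence of a whole configuration of outliers on the filter. Consider a pattern $(R_0,\dots,R_{m-1})\in\{0,1\}^m$. A level $l\in\{0,\dots,L\}$ is \emph{bad} if $R_0+\dots+R_{3^l-1}>3^l/2$, and the pattern is \emph{regular} if level $L$ is not bad. Let $N$ be one plus the largest bad level, with $N=0$ if there is none. Put
\[
I_l=\max_{i<3^{l+1}}R_i,\qquad \rho=3^{6N}1_{\{N\ge1\}}+\sum_{l<L}3^{-2l}I_l,\qquad \osc(x)=\max_ix_i-\min_ix_i .
\]

\begin{theorem}\label{thm:filter}
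For independent Bernoulli variables with mean $\ep\le\bar\ep$, we have $\E\rho\le C\ep$ and $\E\rho^p\le C_p$ for every $p$.

Fix a regular pattern and any $v\in\R^m$ with $v_i=0$ whenever $R_i=0$. Let $B=(B_0,\dots,B_{m-1})$ be a standard Gaussian random walk with $B_0=0$. For all $x,y\in\R^m$ and $a,s\in[\sigma_-,\sigma_+]$,
\begin{align}
|F_s(y+x)-F_s(y)-x_0|&\le Ck^{1/4}\osc(x),\label{F1}\\
|F_s(x+v)-x_0|&\le Ck^{1/4}\{1+\osc(x)\},\label{F2}\\
|\E F_s(aB+v)|&\le C\rho\bigl(\omega^{-1}+k^{1/4}|a-s|\bigr).\label{F3}
\end{align}
\end{theorem}

At the correct scale, the worst bias averaged over the pattern is therefore $O(\ep/\sqrt{\log k})$. For fixed $\ep$ it tends to zero.

Downweighting large increments does not by itself give uniform consistency. The estimator $(\hat\mu_n^{(\gamma)},\hat\sigma_n^{(\gamma)})$ of \cite{NS} minimizes
\[
Q_{n,\gamma}(\mu,\sigma)=-\sigma^{-\gamma/(1+\gamma)}\sum_{i=1}^n\exp\Bigl\{-\frac{\gamma(Y_i-Y_{i-1}-hb(Y_{i-1},\mu))^2}{2\sigma^2h}\Bigr\}.
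\]
It fails when the outliers are a fixed multiple of a typical increment.

\begin{theorem}\label{thm:gamma}
Suppose that \ref{A1} and \ref{A2} hold, $h\to0$, and the true parameter is $(\mu_0,\sigma_0)$. Fix $\gamma,\tau>0$ and $\ep\in(0,\bar\ep]$, and let the $Z_i$ be i.i.d.\ $N(0,\tau^2h)$. Then there is $\kappa>0$ such that $\Pr(\hat\sigma_n^{(\gamma)}>\sigma_0+\kappa)\to1$.
\end{theorem}

Finally, we examine the two restrictions on $R$. The first part below concerns heavy contamination, which is a main motivation for the $\gamma$-divergence \cite{FE}. The second concerns outliers that come in patches.

\begin{theorem}\label{thm:limits}
Let $X=\sigma w$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is a fixed $\ep<1$ such that, with independent Bernoulli$(\ep)$ variables $R_i$ and suitable laws of $Z$, the laws of the data under $\sigma^2=1$ and $\sigma^2=1+n^{-\alpha}$ are at total variation distance $o(1)$.
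\item Fix $\ep\in(0,1)$, and let $Y_i=X_{ih}+v_i$, where $v$ is independent of $X$ and has at most $\ep n$ nonzero entries. There is $c=c(\alpha)>0$ such that, for suitable laws of $v$, the laws of the data under $\sigma^2=1$ and $\sigma^2=1+c\ep/\log^2n$ are at total variation distance at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:filter} is proved in Appendix \ref{app:filter}, and the other two in Appendix \ref{app:limits}.

\section{Concluding remarks}

For independent outlier times and $\ep\le\bar\ep<1/2$, we have found the exact order of the cost of additive outliers. The drift is estimated efficiently, and the diffusion coefficient is estimated at the rate \eqref{rate}. The estimator is built to attain this rate; its constants have not been tuned, and we make no claim about its behaviour in small samples.

Theorem \ref{thm:limits} gives only lower bounds. We have not determined the optimal exponent for $1/2\le\ep<1$, or the optimal rate when the outlier times are arbitrary but independent of $X$. The independence of $Z$ and $X$ is essential in \eqref{F3}, so our upper bounds do not cover replacement outliers.

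\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorem \ref{thm:filter}}\label{app:filter}

For odd $q$, there are $2^{q-1}$ patterns of length $q$ with a majority of ones. Each has probability at most $\ep^{(q+1)/2}(1-\ep)^{(q-1)/2}$. Hence
\begin{equation}\label{bad}
\Pr(\text{level $l$ is bad})\le\ep\{4\ep(1-\ep)\}^{(3^l-1)/2}.
\end{equation}
Since $4\bar\ep(1-\bar\ep)<1$ and $\E I_l\le3^{l+1}\ep$, the bounds for $\rho$ follow.

The function $M_\omega$ is odd and commutes with adding a constant to all entries. It is $(2L+1)$-Lipschitz in the maximum norm. Let $o_l(x)$ be the oscillation of the first $3^l$ entries of $x$. We claim that, for any $\omega\ge1$ and a regular pattern,
\begin{equation}\label{infl}
|M_\omega(x+v)-M_\omega(x)|\le3\sum_{l<N}\lambda_l+\sum_{l<L}I_l\frac{o_{l+1}(x)^2}{\lambda_l},\qquad
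|M_\omega(x)-x_0|\le\sum_{l<L}\frac{o_{l+1}(x)^2}{\lambda_l}.
\end{equation}
Put $d_l=\med_l-\med_{l+1}$ and $d_l^*=d_l-\clip(d_l;\lambda_l)$. Since $N\le L$, telescoping gives
\[
M_\omega=\med_N+\sum_{l<N}\clip(d_l;\lambda_l)-\sum_{N\le l<L}d_l^*.
\]
For $l\ge N$, the value $\med_l(x+v)$ lies between the smallest and the largest of the first $3^l$ entries of $x$. So both $|d_l^*(x+v)|$ and $|d_l^*(x)|$ are at most $(o_{l+1}-\lambda_l)_+\le o_{l+1}^2/(4\lambda_l)$, and $d_l^*(x+v)=d_l^*(x)$ if $I_l=0$. Each clipped term changes by at most $2\lambda_l$. The term $\med_N$ does not change if $N=0$. If $N\ge1$, it changes by at most $o_N\le\lambda_{N-1}+o_N^2/(4\lambda_{N-1})$, and $I_{N-1}=1$. This proves the first bound in \eqref{infl}. The second follows from the same identity with $N=0$.

Next, for $\tau\ge1$ the Fourier transform of $D_{s,\tau}$ is $C^2$ and supported in $[-\tau,\tau]$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
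\[
\int(1+|u|)|D_{s,\tau}(u)|du\le C\bigl(\|\hat D_{s,\tau}\|_{L^2}+\|\hat D_{s,\tau}''\|_{L^2}\bigr)\le e^{C\tau^2}.
\]
As $\sum_i(\omega/i)^2\le2\omega^2$, a small enough $c_1$ gives
\[
\int\Bigl(1+\sum_i|u_i|\Bigr)\prod_{i\le\omega}|D_{s,\omega/i}(u_i)|\,du\le e^{2C\omega^2}\le Ck^{1/8}.
\]
Each kernel is even and has integral one. Thus $F_s$ is odd, commutes with adding constants, and is $CLk^{1/8}$-Lipschitz. This proves \eqref{F1}, because $m\le C\log k$. Taking $x=0$ in \eqref{infl} gives $|M_\omega(v)|\le m^6$. Hence $|F_s(v)|\le Ck^{1/8}(m^6+L)$, and \eqref{F2} follows from \eqref{F1}.

If the pattern is zero, \eqref{F3} holds by symmetry. Otherwise $I_{L-1}=1$, so $\rho\ge m^{-2}$. The convolution of $D_{s,\tau}$ with $N(0,s^2)$ is the probability density $\tau K(\tau\,\cdot)$. By Fubini's theorem,
\[
\E F_s(sB+v)=\E M_\omega(\zeta+v),
\]
where $\zeta_0=0$ and $\zeta$ has independent symmetric increments. The $i$th increment has density $(\omega/i)K(\omega\,\cdot/i)$ for $i\le\omega$ and is $N(0,s^2)$ for $i>\omega$. In both cases its standard deviation is at most $Ci/\omega$, so $\|o_l(\zeta)\|_2\le C3^{2l}/\omega$. Since $\E M_\omega(\zeta)=0$, \eqref{infl} gives $|\E F_s(sB+v)|\le C\rho/\omega$. Replacing $sB$ by $aB$ changes the expectation by at most
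\[
CLk^{1/8}\sqrt m\,|a-s|\le C\rho\,m^{5/2}Lk^{1/8}|a-s|\le C\rho\,k^{1/4}|a-s|.
\]
This proves \eqref{F3}.\qed

\section{Proofs of Theorems \ref{thm:up} and \ref{thm:IV}}\label{app:up}

In both theorems the rescaled process $\bar X_t=X_{ht}/\sqrt h$, $0\le t\le n$, has the form
\[
\bar X_t=\bar X_0+\int_0^t\beta_s\,ds+U_t,\qquad U_t=\int_0^ta_s\,dW_s,
\]
where $W$ is an $(\mathcal F_t)$-Wiener process and, in the new time scale,
\begin{equation}\label{H}
\sigma_-\le a_t\le\sigma_+,\qquad \|a_t-a_s\|_2\le C(|t-s|/n)^{1/2},\qquad \|\beta_t\|_4\le Cn^{-1/4}.
\end{equation}
We have $y_i=\bar X_i+v_i$ with $v_i=R_iZ_i/\sqrt h$. Interpolate a trend $g$ linearly, and put
\[
V=n^{-1}\int_0^na_t^2dt,\qquad \mathcal E(g)=\int_0^{n-m}(\beta_t-g_t')^2dt.
\]

\begin{lemma}\label{lem:main}
Under \eqref{H} there are random variables $\Xi_n=O_p(1)$ such that, with probability tending to one, simultaneously for all $g$,
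\[
|\hat V(g)-V|\le\Xi_n\bigl\{r_n+r_n\mathcal E(g)^{1/2}+r_n^2\mathcal E(g)\bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: regular windows.} Let $A_n$ be the event that every window $R_{[i]}$ is regular. By \eqref{bad},
\[
\Pr(A_n^c)\le n\ep\{4\ep(1-\ep)\}^{(m-1)/2}.
\]
If $\ep\le n^{-1/5}$, this tends to zero because $m\ge27$. Otherwise $k\ge n^{1/16}$ for large $n$, and it tends to zero if $C_0$ is large. Until the end of Step 4 we condition on $(R,Z)$ in $A_n$. Then $v$ is deterministic and the law of the diffusion is unchanged. Let $\rho_i$ be the value of $\rho$ for $R_{[i]}$, and put $t_j=jk$ and $\mathcal G_j=\mathcal F_{t_j}$.

\emph{Step 2: the local scale.} The variable $s_j$ is $\mathcal G_{j-2}$-measurable. The Lipschitz property and $|M_1(v_{[i]})|\le m^6$ give $\|\hat x_i-\bar X_i\|_4\le C\log^6n$. So an increment of $\hat x$ over $\ell$ steps differs from that of $U$ by at most $C\log^6n$ in $L^4$, while the latter has $L^4$ norm at most $C\sqrt\ell$. The sum of the $\ell$ squared increments of $U$ differs from the corresponding integral of $a^2$ by a martingale with $L^2$ norm at most $C\ell^{3/2}$. With \eqref{H}, this gives
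\begin{equation}\label{pilot}
\|s_j-a_{t_{j-2}}\|_2\le C\bigl(\ell^{-1/2}\log^{12}n+\ell n^{-1/2}\bigr)\le Cn^{-1/9}.
\end{equation}

\emph{Step 3: the filter error.} Define
\[
e_j=F_{s_j}\bigl(a_{t_{j-2}}(W_{[t_j]}-W_{t_j})+v_{[t_j]}\bigr),\qquad \bar e_j=\E[e_j\mid\mathcal G_j],\qquad e_j'=e_j-\bar e_j .
\]
Then $e_j$ is $\mathcal G_{j+1}$-measurable. The variable $\bar e_j$ is a function of $s_j$ and $a_{t_{j-2}}$, so it is $\mathcal G_{j-2}$-measurable. We have $k^{1/4}n^{-1/9}\le Cn^{-1/36}\le C/\omega$. Hence \eqref{F2}, \eqref{F3} and \eqref{pilot} give
\begin{equation}\label{emom}
\|e_j\|_4\le Ck^{1/4}\sqrt m\le C\sqrt k,\qquad \|\bar e_j\|_2\le C\rho_{t_j}/\omega .
\end{equation}

\emph{Step 4: the quadratic form.} Put $u_j=U_{t_j}$ and $f^\circ=u+e$. Summation by parts gives
\[
\mathcal Q(f^\circ)=\mathcal Q(u)+2\sum_je_j(\Delta_{j-1}u-\Delta_{j+2}u)+2\sum_je_j(e_{j-1}-e_{j-2})+\mathrm{Rem}.
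\]
The sums run over $j_0+2\le j\le j_1-2$. The remainder consists of a bounded number of products of two factors of the form $e_j$ or $\Delta_ju$, so its $L^1$ norm is at most $Ck$.

For $r=1,2$, each of
\[
e_j\Delta_{j+2}u,\qquad e_j'\Delta_{j-1}u,\qquad \bar e_j\Delta_{j-1}u,\qquad e_j'e_{j-r},\qquad \bar e_je_{j-r}'
\]
is a martingale difference sequence. Indeed, its $j$th term is $\mathcal G_{i+1}$-measurable and centered given $\mathcal G_i$, for $i=j+1,\,j,\,j-2,\,j,\,j-r$ respectively. The sequences $(\Delta_ju)^2-\int_{t_{j-1}}^{t_j}a_t^2dt$ and $\Delta_{j-1}u\,\Delta_ju$ are also martingale differences. All these terms have $L^2$ norm at most $Ck$, so each sum has $L^2$ norm at most $C\sqrt{nk}$.

The part of $[0,n]$ outside $[t_{j_0},t_{j_1}]$ has length $O(\sqrt n+k)$. Only the products $\bar e_j\bar e_{j-r}$ remain, and \eqref{emom} gives
\[
\E\bigl[|n^{-1}\mathcal Q(f^\circ)-V|\bigm|R,Z\bigr]\le C\sqrt{k/n}+\frac{C}{n\omega^2}\sum_j\rho_{t_j}(\rho_{t_{j-1}}+\rho_{t_{j-2}})\quad\text{on }A_n.
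\]
The windows are disjoint, so the $\rho_{t_j}$ are independent with means at most $C\ep$. The last term thus has expectation at most $C\ep^2/(k\omega^2)$. By \eqref{balance},
\begin{equation}\label{core}
n^{-1}\mathcal Q(f^\circ)-V=O_p(r_n).
\end{equation}

\emph{Step 5: drift and variation of the volatility.} The window $(y-g)_{[t_j]}$ is the argument of $F_{s_j}$ in $e_j$ plus the values of
\[
t\mapsto \bar X_0+u_j+\Bigl(\int_0^t\beta_s\,ds-g_t\Bigr)+\int_{t_j}^t(a_s-a_{t_{j-2}})\,dW_s .
\]
On this window, the oscillation of the stochastic integral has $L^2$ norm at most $C(mk/n)^{1/2}$. The oscillation of the bracket is at most $\{m\int(\beta_t-g_t')^2dt\}^{1/2}$, the integral being over the window. Similarly, the increment of the bracket over a block is at most $\{k\int(\beta_t-g_t')^2dt\}^{1/2}$, the integral being over the block.

Apply \eqref{F1} and $k^{1/2}m\le Ck$, and sum over the blocks. In Euclidean norm,
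\[
|\Delta(f(g)-f^\circ)|^2\le Ck\,\mathcal E(g)+O_p(k),\qquad |\Delta f^\circ|^2=O_p(n),
\]
where the $O_p$ terms do not depend on $g$. The matrix of $\mathcal Q$, as a form in the increments, has norm at most $3$. Together with \eqref{core} and $k/n\asymp r_n^2$, this proves the lemma, since $\Pi$ does not increase the distance to $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IV}]
Here $\mathcal E(0)\le\int_0^1b_t^2dt=O_p(1)$, so Lemma \ref{lem:main} gives the upper bound. Its constants depend only on $\bar\ep$ and those in \eqref{H}. Theorem \ref{thm:low} with $b\equiv0$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Apply \eqref{infl} with $\omega=1$. Since $\|o_l(\bar X_{[i]})\|_p\le C_p3^{l/2}$ and $\rho$ has bounded moments,
\begin{equation}\label{path}
\E\bigl[|\hat X_i-X_t|^p;A_n\bigr]\le C_ph^{p/2},\qquad ih\le t\le(i+1)h.
\end{equation}
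By \ref{A1} and \ref{A2}, uniformly in $\mu$,
\[
\mathcal E(g(\mu))=\int_0^{(n-m)h}\{b(X_t,\mu_0)-b(\hat X_{\lfloor t/h\rfloor},\mu)\}^2dt\le O_p(nh^2)+O_p(T)|\mu-\mu_0|^2.
\]
Also $r_n\sqrt T\le C\sqrt{kh}\le Cn^{-1/12}$. As $\Theta_\mu$ is bounded, Lemma \ref{lem:main} yields
\begin{equation}\label{it1}
|V^{(i)}-\sigma_n^2|\le O_p(r_n)\bigl(1+\sqrt T\,|\mu^{(i-1)}-\mu_0|\bigr).
\end{equation}
In particular $V^{(i)}-\sigma_n^2=O_p(n^{-1/12})$ for every $i$.

Let $\Psi^\circ(\mu)=T^{-1}\int_0^T(b^2+\sigma_n^2\partial_xb)(X_t,\mu)dt$. By \eqref{path} and \ref{A1}, for $j=0,1,2$,
\[
\sup_\mu\bigl|\partial_\mu^j\{\Psi_n(\mu,V^{(i)})-\Psi^\circ(\mu)\}\bigr|\le O_p(1)\bigl(\sqrt h+m/n+|V^{(i)}-\sigma_n^2|\bigr).
\]
Here $\sqrt h+m/n=o(T^{-1/2})$. Write $b_0=b(\cdot,\mu_0)$. If $f$ and $f'$ are continuous and of polynomial growth, It\^o's formula for a primitive of $f$ gives
\[
\frac1T\int_0^T(2b_0f+\sigma_n^2f')(X_t)dt=-\frac{2\sigma_n}T\int_0^Tf(X_t)dw_t+O_p(T^{-1}).
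\]
Take for $f$ the function $b(\cdot,\mu)$ and the components of its first two $\mu$-derivatives at $\mu_0$. We obtain
\begin{gather*}
\Psi^\circ(\mu)-\Psi^\circ(\mu_0)\xrightarrow{p}\int\{b(x,\mu)-b_0(x)\}^2d\nu_0(x),\qquad \partial_\mu^2\Psi^\circ(\mu_0)\xrightarrow{p}2S,\\
\partial_\mu\Psi^\circ(\mu_0)=-\frac{2\sigma_n}{T}\int_0^T\partial_\mu b(X_t,\mu_0)dw_t+O_p(T^{-1}).
\end{gather*}
The first three derivatives of $\Psi^\circ$ are $O_p(1)$ uniformly in $\mu$. So the first convergence is uniform, and $\mu^{(i)}\xrightarrow{p}\mu_0$ by \ref{A3}. Expanding the first order condition, we get
\begin{equation}\label{it2}
\{S+o_p(1)\}(\mu^{(i)}-\mu_0)=\frac{\sigma_n}{T}\int_0^T\partial_\mu b(X_t,\mu_0)dw_t+O_p(1)|V^{(i)}-\sigma_n^2|+o_p(T^{-1/2}).
\end{equation}

Relations \eqref{it1} and \eqref{it2} give
\[
|V^{(i+1)}-\sigma_n^2|\le O_p(r_n)+O_p(n^{-1/12})|V^{(i)}-\sigma_n^2|.
\]
By induction $V^{(i)}-\sigma_n^2=O_p(r_n+n^{-i/12})$, which is $O_p(r_n)$ for $i=6$. Since $r_n\sqrt T\to0$, the limit law of $\hat\mu_n$ follows from \eqref{it2}, \ref{A2}, \ref{A4} and the martingale central limit theorem.
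\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We first show that outliers can imitate a small displacement of all observations in a block. For a single observation we approximately match characteristic functions on a long interval, an idea used in \cite{CJ,CCNT,KG}. We then average over the displacement, which is what produces $\log(e+n\ep^4)$ in place of $\log n$.

Let $\phi$ be the standard normal density. Fix a real even Schwartz function $H$ with $0\le\hat H\le1$ and $\hat H=1$ on $[-2,2]$. For $\Omega\ge1$ put
\[
H_\Omega(x)=\Omega H(\Omega x)e^{-2x^2},\qquad G(x)=\frac{\Omega}{\pi(1+\Omega^2x^2)},\qquad \psi=\phi-\phi*H_\Omega .
\]
Directly from the definitions,
\begin{equation}\label{dom}
|H_\Omega^{(j)}|\le C\Omega^jG\quad(j=1,2),\qquad G(x-t)\le2(1+\Omega^2t^2)G(x).
\end{equation}
We also have
\begin{equation}\label{psi}
\int\frac{\psi^{(j)}(y-t)^2}{\phi(y)}\,dy\le Ce^{-\Omega^2/40},\qquad j=0,1,2,\quad|t|\le1.
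\end{equation}
Indeed, $\hat H_\Omega(u)=\E\hat H((u+2\xi)/\Omega)\in[0,1]$ for a standard normal $\xi$. So $1-\hat H_\Omega(u)\le2e^{-\Omega^2/8}$ for $|u|\le\Omega$, and Fourier inversion gives $|\psi^{(j)}|\le Ce^{-\Omega^2/8}$. On the other hand, $|H_\Omega(x)|\le C\Omega e^{-2x^2}$ gives $|\psi^{(j)}(y-t)|\le C\Omega e^{-y^2/3}$. Multiplying the first bound to the power $1/4$ by the second to the power $7/4$ proves \eqref{psi}, since $7/12>1/2$.

For $\ep>0$ define
\[
G_a(x)=G(x-a)+\frac{1-\ep}{\ep}\{H_\Omega(x-a)-H_\Omega(x)\}.
\]
By \eqref{dom} there is $c_2\in(0,1)$ such that, for $|a|\le c_2\ep/\Omega$, the function $G_a$ is a probability density and $\ep\|G_a-G\|_{L^1}\le C|a|\Omega$. Put
\[
p_a=(1-\ep)\phi+\ep\,\phi*G_a,\qquad q_a=p_0(\cdot-a).
\]
Under $p_a$ only the outliers depend on $a$, whereas under $q_a$ every observation is moved. Nevertheless,
\begin{equation}\label{pq}
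p_a-q_a=(1-\ep)\{\psi-\psi(\cdot-a)\}.
\end{equation}

Let $d_H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. It is jointly convex and subadditive over products, and $\TV^2\le d_H^2\le\int(P-Q)^2/\max(P,Q)$.

\begin{lemma}\label{lem:hide}
Let $\Omega^2=200\log k$, $A\le c_2\ep/\Omega$ and $k'\le k$. Let $(\eta_1,\dots,\eta_{k'})$ be any random vector in $[-A,A]^{k'}$ with mean zero. Then the densities $P=\E\bigotimes_ip_{\eta_i}$ and $Q=\E\bigotimes_iq_{\eta_i}$ satisfy $d_H^2(P,Q)\le CA^4k^{-3}$.
\end{lemma}

\begin{proof}
Note that $p_a\ge\phi/2$ and $e^{-\Omega^2/40}=k^{-5}$. If $kA^2\ge1$, then \eqref{psi} and \eqref{pq} give
\[
d_H^2(P,Q)\le k\sup_{|a|\le A}d_H^2(p_a,q_a)\le CA^2k^{-4}\le CA^4k^{-3}.
\]

Suppose that $kA^2<1$, and let $\|\cdot\|$ be the norm of $L^2(p_0)$ or of its tensor powers. The functions $u_a=p_a/p_0-1$ and $\tilde u_a=q_a/p_0-1$ have mean zero under $p_0$. Convolution does not increase the $\chi^2$-divergence, so $\|\tilde u_a\|^2\le e^{a^2}-1$. By \eqref{psi}, \eqref{pq}, Taylor's formula and $\E\eta_i=0$,
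\[
\|u_a-\tilde u_a\|\le C|a|k^{-5/2},\qquad \|\E(u_{\eta_i}-\tilde u_{\eta_i})\|\le CA^2k^{-5/2}.
\]
In the expansion
\[
\frac{P-Q}{p_0^{\otimes k'}}=\sum_{\emptyset\ne I\subset\{1,\dots,k'\}}\E\Bigl[\prod_{i\in I}u_{\eta_i}(y_i)-\prod_{i\in I}\tilde u_{\eta_i}(y_i)\Bigr],
\]
the terms are orthogonal. A term with $|I|=j\ge2$ has norm at most $j(CA)^jk^{-5/2}$. Therefore
\[
\int\frac{(P-Q)^2}{p_0^{\otimes k'}}\le Ck^{-5}\Bigl\{kA^4+\sum_{j\ge2}\frac{j^2(CkA^2)^j}{j!}\Bigr\}\le CA^4k^{-3}.
\]
Finally, $p_0$ is a location mixture of $\phi$, so $\log p_0(y)+y^2/2$ is convex. Hence $\E\log p_0(y-\eta_i)\ge\log p_0(y)-A^2/2$. Jensen's inequality now gives $Q\ge e^{-kA^2/2}p_0^{\otimes k'}\ge e^{-1/2}p_0^{\otimes k'}$, and the lemma follows.
\end{proof}

We turn to the theorem. Measure time in units of $h$ and space in units of $\sigma_0\sqrt h/2$. The two diffusions become
\[
dX=\beta(X)dt+2\,dW,\qquad dX'=\beta(X')dt+\sqrt{4+\delta}\,dW,\qquad \delta=4cr_n,
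\]
with the same initial value. The function $\beta$ is $Ch$-Lipschitz. Below, $c\le1$, and the constants $C$ do not depend on $c$.

We use the following consequence of Girsanov's theorem and Pinsker's inequality. For adapted $\vartheta$, on any bounded interval,
\begin{equation}\label{gir}
\TV\Bigl(\mathcal L\bigl(W+\textstyle\int_0^\cdot\vartheta_tdt\bigr),\mathcal L(W)\Bigr)^2\le\tfrac14\E\int\vartheta_t^2dt.
\end{equation}
In particular, freezing the drift at the left ends of intervals of length at most one changes the law of $X$ or $X'$ on $[0,n+1]$ by $O(\sqrt{nh^2})=o(1)$ in total variation.

If $n\ep^4<1$, then $r_n\le2n^{-1/2}$ and we take $Z=Z'=0$. After freezing at the integers, the transitions are Gaussian with equal means and with variances $4$ and $4+\delta$. The Kullback--Leibler divergence of the samples is at most $Cn\delta^2\le Cc^2$, which proves the claim in this case.

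From now on $n\ep^4\ge1$. Put $A=\sqrt{\delta k}$ and $\Omega^2=200\log k$. By \eqref{balance} and the sentence following it,
\begin{equation}\label{sizes}
n\delta^2/k\le Cc^2,\qquad A\Omega\le C\sqrt c\,\ep.
\end{equation}
We take $c$ small enough that $A\le c_2\ep/\Omega$.

\emph{Step 1: the outlier processes.} Let $B$ be a Wiener process on $[0,k]$ conditioned on the event
\[
\sup_{t\le k}|B_t-(t/k)B_k|\le\sqrt k,
\]
whose probability is at least $1-2e^{-2}>1/2$. Concatenate independent copies of $\sqrt\delta\{B_t-(t/k)B_k\}$ on the blocks $[jk-J,(j+1)k-J]$, $j\in\mathbb Z$, where $J$ is uniform on $\{0,\dots,k-1\}$. Call the resulting process $\eta$, and take it independent of $(W,R)$. Then $|\eta|\le A$, the sequence $(\eta_i)$ is stationary, and given $J$ the blocks are independent and symmetric.

Given $\eta$, let the $Z_i$ be independent with densities $G_{\eta_i}$. Then $Z$ is stationary and independent of $(X,R)$. Let the $Z_i'$ be i.i.d.\ with density $G$, independent of everything else. Put $\tilde X_t=X_t+\eta_t-\eta_0(1-t)_+$.

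\emph{Step 2: $(X_i+R_iZ_i)$ is close to $(\tilde X_i+R_iZ_i')$.} At $i=0$ we have $\tilde X_0=X_0$, and replacing $R_0Z_0$ by $R_0Z_0'$ costs at most $CA\Omega$ in total variation. The zeroth observation is then independent of the rest. For $i\ge1$ we have $\tilde X_i=X_i+\eta_i$.

Freeze the drift of $X$ on $[0,\frac12]$ and on each $[i-\frac12,i+\frac12]$, at a cost $o(1)$. Then
\[
X_i=\tfrac12(X_{i-1/2}+X_{i+1/2})+\xi_i,
\]
where the $\xi_i$ are i.i.d.\ standard normal and independent of all values at half-integers. Condition on those values and on $J$, and subtract the midpoints. The two laws become products of the densities $P$ and $Q$ of Lemma \ref{lem:hide} over at most $n/k+2$ blocks. Their squared Hellinger distance is at most $CnA^4k^{-4}=Cn\delta^2k^{-2}\le Cc^2$. The total cost of this step is $C\sqrt c+o(1)$.

\emph{Step 3: $2W+\eta-\eta_0$ is close to $\sqrt{4+\delta}\,W$.} Condition on $J$, extend $W$ to negative times, and consider one block. The conditioned process $B$ has an even density $f$ with respect to Wiener measure, with $\|f\|_2^2\le2$. Let $\varrho^2=\delta/(4+\delta)$. By Mehler's formula, the density of $\varrho B+\sqrt{1-\varrho^2}\,W$ is obtained from $f$ by multiplying its $j$th Wiener chaos component by $\varrho^j$ \cite[Section 1.4]{Nua}. The first component vanishes because $f$ is even. So the $\chi^2$-divergence from Wiener measure is at most $2\varrho^4\le\delta^2$.

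The bridge of $2W+\eta$ on the block is the bridge of $2W+\sqrt\delta B$. Its Kullback--Leibler divergence from the bridge of $\sqrt{4+\delta}\,W$ is therefore at most $\delta^2$. Under both laws the increment over the block is independent of the bridge. It is $N(0,4k)$ under one and $N(0,(4+\delta)k)$ under the other, which adds $C\delta^2$. By \eqref{sizes}, the total divergence on $[0,n]$ is at most $Cn\delta^2/k\le Cc^2$.

\emph{Step 4: $\tilde X$ is close to $X'$.} We have
\[
\tilde X_t=X_0+\int_0^t\beta(\tilde X_s)ds+\Bigl(2W_t+\int_0^t\vartheta_sds+\eta_t-\eta_0\Bigr),\qquad \vartheta_s=\eta_01_{\{s<1\}}+\beta(X_s)-\beta(\tilde X_s).
\]
Given $\eta$, the process $\vartheta$ is adapted and $\int_0^n\vartheta_s^2ds\le CA^2(1+nh^2)$. By \eqref{gir} and Step 3, the law of the driving path in parentheses is within $C(A+c)$ of that of $\sqrt{4+\delta}\,W$. Since $\beta$ is Lipschitz, the solution is a fixed measurable function of the driving path. Thus $\TV(\mathcal L(\tilde X),\mathcal L(X'))\le C\sqrt c$, and adding the independent variables $R_iZ_i'$ does not increase this distance.

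Steps 2 and 4 give $\TV(P_{\sigma_0,Z},P_{\sigma_n,Z'})\le C\sqrt c+o(1)$, and we choose $c$ so that $C\sqrt c\le\alpha$. The last assertion of the theorem holds because the two error probabilities of any test sum to at least $1-\TV$.\qed

\section{Proofs of Theorems \ref{thm:gamma} and \ref{thm:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
The residual $h^{-1/2}\{Y_i-Y_{i-1}-hb(Y_{i-1},\mu)\}$ equals
\[
h^{-1/2}\{\sigma_0(w_{ih}-w_{(i-1)h})+R_iZ_i-R_{i-1}Z_{i-1}\}
\]
plus a term whose supremum over $\mu$ is $O(\sqrt h)$ in $L^1$. The displayed sequence is stationary and one-dependent, and its law does not depend on $n$. The summands of $Q_{n,\gamma}$ are bounded and Lipschitz in the residual and in $\sigma$. Hence, uniformly in $(\mu,\sigma)$,
\[
\frac{Q_{n,\gamma}}n\xrightarrow{p}-\sum_{j=0}^2\binom2j\ep^j(1-\ep)^{2-j}\,\sigma^{-\gamma/(1+\gamma)}\Bigl\{1+\frac{\gamma(\sigma_0^2+j\tau^2)}{\sigma^2}\Bigr\}^{-1/2}.
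\]
The $\sigma$-derivative of the $j$th term, including the minus sign, has the sign of $\sigma^2-\sigma_0^2-j\tau^2$. So the limit is strictly decreasing on $[\sigma_-,\sigma_0+2\kappa]\subset[\sigma_-,\sigma_+]$ for some $\kappa>0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
By scaling we may take $h=1$.

(i) Put $\delta=n^{-\alpha}$, $q=\lceil n^{\alpha/2}\rceil$, $J=\lceil2/\alpha\rceil$ and $p=\lceil4/\alpha\rceil$. For $0\le j\le J$ and $1\le l\le\lceil n/q^j\rceil$, let $\Lambda_{jl}(t)=(1-|t/q^j-l|)_+$. Let $B$ be a Wiener process independent of $w$, let $B^{(j)}$ be its linear interpolation at the multiples of $q^j$ for $j\le J$, and set $B^{(J+1)}=0$. At the integers of $[0,n]$,
\[
\sqrt\delta B=\sqrt\delta\sum_{j\le J}(B^{(j)}-B^{(j+1)})=\sum_{j,l}\eta_{jl}\Lambda_{jl},
\]
where $\eta_{jl}$ is centered Gaussian with variance at most $\delta q^{j+1}$.

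Let $A_j=(\delta q^{j+1})^{1/2}\log n$, and let the $N_{jl}$ be independent and uniform on $\{0,A_j,\dots,pA_j\}$. For $|x|\le c_pA_j$ there is a probability law on this same set whose first $p$ moments are those of $N_{jl}+x$. Its weights are the expectations of the Lagrange basis polynomials at $N_{jl}+x$. They are continuous in $x/A_j$ and equal $1/(p+1)$ at $x=0$, so they are positive if $c_p$ is small. With probability tending to one, all $|\eta_{jl}|\le c_pA_j$. On that event, given $B$, draw the $N_{jl}^*$ independently from these laws with $x=\eta_{jl}$. Otherwise set them to zero.

Given $B$ in that event, replace $N_{jl}^*$ by $N_{jl}+\eta_{jl}$ in $w+\sum N_{jl}^*\Lambda_{jl}$, one index at a time. The process $w$ is the sum of $(q^j/2)^{1/2}\xi\Lambda_{jl}$, with $\xi$ standard normal, and an independent process. By Taylor's expansion of $\phi$ in $L^1$, each replacement costs at most
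\[
C_p(A_jq^{-j/2})^{p+1}\le C_p(n^{-\alpha/4}\log n)^{p+1}=o(1/n)
\]
in total variation. There are $O(n)$ replacements. With $N^*=\sum N_{jl}^*\Lambda_{jl}$ and $N=\sum N_{jl}\Lambda_{jl}$, the sampled processes $w+N^*$ and $w+\sqrt\delta B+N$ are therefore at distance $o(1)$.

At time $i$, at most two functions of each level are nonzero. So $N^*(i)$ and $N(i)$ lie in one deterministic set with at most $M=(p+1)^{2J+2}$ elements. Let $\chi_i$ be uniform on that set, independently for each $i$, and subtract it from both samples. Given $N^*$, the variables $N^*(i)-\chi_i$ are independent and vanish with probability at least $1/M$. Hence they have the joint law of $(R_iZ_i)$ with $\ep=1-1/M$ and some $Z$ independent of $R$. They are independent of $w$. The same applies to $N(i)-\chi_i$, which are independent of $w+\sqrt\delta B$. This proves (i).

(ii) Let $n\le2^J<2n$. The values of $\sigma w$ at the integers of $[0,2^J]$ are given by the L\'evy--Ciesielski expansion with $2^J$ independent $N(0,\sigma^2)$ coefficients. At each point at most $J+1$ basis functions are nonzero. Put
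\[
p=\frac{\alpha\ep}{2(J+1)},\qquad \Omega^2=200\log n,\qquad \delta=\frac{c\ep}{\log^2n}.
\]
Let $\phi_\delta$ be the $N(0,\delta)$ density, and define
\[
G^*=G*\phi_\delta+\frac{1-p}p(H_\Omega*\phi_\delta-H_\Omega).
\]
For $\delta\Omega^2\le1$, \eqref{dom} gives $G*\phi_\delta\ge G/4$ and $|H_\Omega*\phi_\delta-H_\Omega|\le C\delta\Omega^2G$. So $G^*$ is a probability density if $c=c(\alpha)$ is small.

Let $v$ have independent coefficients in the same basis. Each is zero with probability $1-p$. Otherwise it has density $G^*$ when $\sigma^2=1$, and density $G$ when $\sigma^2=1+\delta$. The two densities of a coefficient of $\sigma w+v$ differ by $(1-p)(\psi-\psi*\phi_\delta)$, which has $L^1$ norm at most $Cn^{-5/2}$ by \eqref{psi}. The two laws of the data are thus at distance $o(1)$.

The expected number of nonzero entries among $v_0,\dots,v_n$ is at most $(J+1)pn=\alpha\ep n/2$. By Markov's inequality, this number exceeds $\ep n$ with probability at most $\alpha/2$. Setting $v=0$ on that event under both hypotheses proves (ii).
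\end{proof}

\end{document}
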